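# A CRITICAL SAMPLE SIZE FOR HISTOGRAMS WITH A RANDOM DENOMINATOR

Claude

*Autonomous unpublished manuscript*

**Abstract:** Histograms for the Radon–Nikodym derivative between two mean measures divide by a random mass. We ask when this works for every numerator. We assume independent sampling, cells of equal volume, and a denominator whose mean density is bounded above and below and whose second moment has the usual diagonal decomposition. Each partition then has a critical sample size $N$, defined through a Laplace transform. Under the usual bandwidth conditions, consistency in mean for all integrable numerators holds if $\liminf n/N>1$ and fails if $\liminf n/N<1$. For the classical bound on the mean square error, over numerators with regular second moments, the threshold is $2$. The usual bandwidth conditions suffice by themselves exactly when the denominator passes a comparison with the gamma process. For convergence in probability we give a necessary and sufficient condition when the atoms are homogeneous in space. We also find the exact bandwidth condition for uniform points with independent weights that follow a power law near zero.

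*AMS Subject Classification*: 62G05, 62G20, 60G57.
*Keywords*: Random measure; Histogram; Mean square error; Universal consistency.

## 1 – Introduction

Let $\xi$ and $\eta$ be random measures with means $\nu$ and $\mu\ll\nu$. Densities, regression functions, and thinning and marking functions are all derivatives $\varphi=\frac{d\mu}{d\nu}$ for suitable pairs. Jacob, Oliveira [7] estimate them by a single rule: on each cell of a partition, divide the total $\eta$-mass of $n$ independent observations by their total $\xi$-mass. Oliveira [9] computed the mean square error of this histogram on $\mathbb R^p$ and obtained the rate $n^{-2/(p+2)}$. His theorem requires a decomposition **(M)** of the second moments, fourth moment bounds and an extra restriction on the bandwidth. It also has a hypothesis on the fourth moment of the estimator itself, which serves to control small denominators. This note asks what is really required of $\xi$. For which denominators, and which sample sizes, does the histogram work whatever the numerator?

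For densities and regression, cells of volume $h^p$ with $h\to0$ and $nh^p\to\infty$ suffice; see Abou-Jaoude [1] and Györfi, Kohler, Krzyżak, Walk [6, Chapter 4]. The regression case rests on the theorem of Stone [11], which allows any design law. For general random measures, later work treated dependent samples (Jacob, Oliveira [8], Bensaïd, Oliveira [3]) and the choice of the partition under a Hellinger type loss (Baraud, Birgé [2]). Seifert, Gasser [10] showed that small denominators can give local polynomial smoothers an infinite variance. We know of no earlier characterization of the denominators for which the histogram works.

We suppose that $\xi$ satisfies **(M)** and that $\nu$ has a density bounded above and below. To the $k$-th partition we attach a number $N_k$, determined by the laws of the cell masses of $\xi$, and we put $r=\liminf n/N_k$. Consistency in mean for every integrable numerator holds when $r>1$ and fails when $r<1$. The mean square bound of [9], for every numerator satisfying **(M)** with continuous $\varphi$, holds when $r>2$ and fails when $r<2$. We do not decide the two boundary values. It follows that $h\to0$ and $nh^p\to\infty$ suffice if and only if $N_k=O(h_k^{-p})$. Point processes have this property, and the gamma process is the borderline case.

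These failures are not always due to rare events. When the atoms of $\xi$ are homogeneous in space, we show that the usual bandwidth conditions give consistency in probability, for all numerators, in exactly two cases: the atoms are bounded below, or a Laplace exponent grows at least logarithmically. A uniform point with an independent uniform weight satisfies neither. In that case the exact requirement is $\frac12(\log n+\log\log n)-O(1)$ expected points per cell.

Two devices in the proofs are classical. We express inverse moments through Laplace transforms, as in [4]. We build counterexamples by adding small bad numerators, which is the uniform boundedness idea behind the necessity part of [11].

## 2 – Auxiliary results

Let $B\subset\mathbb R^p$ be compact, with positive Lebesgue measure $\lambda(B)$. The random measure $\xi$ on $B$ is fixed. Its mean is $\nu=f\lambda$, with $0<\inf f\le\sup f<\infty$. We are given finite Borel partitions $\Pi_k$ of $B$ such that

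- **(P1)** the largest diameter of a cell of $\Pi_k$ tends to zero;
- **(P2)** all cells of $\Pi_k$ have the same Lebesgue measure $h_k^p$.

A *schedule* is a choice $k=k(n)\to\infty$ with $nh_k^p\to\infty$, and we then write $h_n$ for $h_{k(n)}$.

A *numerator* is a random measure $\eta$ on $B$, depending on $\xi$ in any way, with finite mean $\mu\ll\nu$. For $q\geq1$, it is a *$q$-marking* if $\eta=Y\xi$ for a measurable random field $Y\ge0$ with $\mathrm E\int Y^q\,d\xi<\infty$. In that case $\varphi\in L^q(\nu)$, by Jensen's inequality. Regression corresponds to $\xi=\delta_X$.

Let $\nu^*$ be the image of $\nu$ on the diagonal $\Delta$ of $B\times B$. Following [9], but without asking for differentiability, we consider this condition on a measure on $B\times B$:

- **(M)** it has the form $\gamma_1\,\nu\otimes\nu+\gamma_2\,\nu^*$, with $\gamma_1$ bounded and $\gamma_2$ continuous.

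When $\mathrm E(\zeta_1\otimes\zeta_2)$ satisfies **(M)** we write $\gamma_2^{\zeta_1,\zeta_2}(s)$ for its diagonal density at $(s,s)$. Uniform continuity gives, as in [9, Theorem 2.1],
$$\mathrm E[\zeta_1(I)\zeta_2(I)]=\nu(I)\big(\gamma_2^{\zeta_1,\zeta_2}(s)+o(1)\big)\tag{1}$$
as $k\to\infty$, uniformly in $s\in I\in\Pi_k$. *Throughout the paper $\mathrm E(\xi\otimes\xi)$ satisfies* **(M)**.

Let $(\xi_i,\eta_i)$ be independent copies of $(\xi,\eta)$. For a cell $I$, which we omit from the notation, put
$$v=\nu(I),\qquad A=nv,\qquad Z=\xi(I),\qquad Z_i=\xi_i(I),$$
$$U=\sum_{i=1}^n\eta_i(I),\qquad D=\sum_{i=1}^nZ_i,\qquad D'=D-Z_1,\qquad D''=D'-Z_2 .$$
The histogram is $\varphi_n=U/D$ on $I$, with $\varphi_n=0$ if $D=0$. We also put $\overline\varphi_n=\mu(I)/v$ on $I$. Inside integrals over $B$, all these quantities are read as step functions. Along a schedule, $A\to\infty$ uniformly over the cells. Constants $C$ do not depend on $n$, $k$ or $I$.

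Define
$$\ell_I(u)=-\log\mathrm Ee^{-uZ},\qquad c_I=\inf\{t>0:\ \mathrm P(0<Z\le t)>0\}.$$
Almost surely $D=0$ or $D\ge c_I$. The *critical sample size* of $\Pi_k$ is
$$N_k=\max_{I\in\Pi_k}\ \sup_{0<u\le1/c_I}\ \frac{\log(1+u)}{\ell_I(u)}\ \in(0,\infty],\tag{2}$$
where $u$ ranges over $(0,\infty)$ if $c_I=0$. Thus $n\ge N_k$ means that, for $u\le 1/c_I$, the Laplace transform of each $D$ lies below that of a standard exponential variable.

**Lemma 2.1.** *There is $a>0$ such that, for every cell, every $u\ge0$ and every $n\ge3$,*
$$\ell_I(u)\ge a\,v\min(u,1),\qquad \mathrm P(D''\le A/2)\le Ce^{-aA}.$$

**Proof:** By **(M)**, $\mathrm EZ^2\le Kv$ for some $K\ge1$. Hence
$$\ell_I(u)\ge1-\mathrm Ee^{-uZ}\ge uv(1-Ku/2),$$
which is at least $\frac34uv$ for $u\le u_0=1/(2K)$. The first bound follows because $\ell_I$ is increasing. Markov's inequality gives $\mathrm P(D''\le A/2)\le\exp\big(u_0A/2-\frac34u_0(n-2)v\big)$, which is the second. ∎

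The next lemma shows that only the cells with $D\le A/2$ can cause trouble.

**Lemma 2.2.** *Fix a schedule.*

**(i)** *For every numerator, $\mathrm E\int|\varphi_n\mathbb 1_{\{D>A/2\}}-\varphi|\,d\nu\to0$.*

**(ii)** *If $\int|\varphi_n-\varphi|\,d\nu\to0$ in mean for every numerator, then $\int|\varphi_n-\varphi|^q\,d\nu\to0$ in mean for every $q$-marking. The same holds for convergence in probability.*

**Proof:** Let $\zeta$ be $\xi$ or $\eta$. Truncating at $\zeta(B)\le M$ and using the Cauchy–Schwarz inequality,
$$\sum_{I\in\Pi_k}\mathrm E\Big|\frac1n\sum_{i=1}^n\zeta_i(I)-\mathrm E\zeta(I)\Big|\le2\,\mathrm E[\zeta(B);\zeta(B)>M]+M\Big(\frac{\lambda(B)}{nh_n^p}\Big)^{1/2}.$$
So the left side tends to zero. Also $\overline\varphi_n\to\varphi$ in $L^1(\nu)$, since averaging over cells is a contraction and, by **(P1)**, converges on continuous functions. Therefore $U/A\to\varphi$ and $D/A\to1$ in $L^1(\mathrm P\otimes\nu)$. The factor $(A/D)\mathbb 1_{\{D>A/2\}}$ is bounded by $2$ and tends to $1$ in measure. This proves (i).

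For (ii), Jensen's inequality bounds $\varphi_n^q$ by the histogram of the numerator $Y^q\xi$. That histogram converges in $L^1(\mathrm P\otimes\nu)$, so $\varphi_n^q$ is uniformly integrable for large $n$, and Vitali's theorem applies. For convergence in probability, use the same argument in $L^1(\nu)$ along almost surely convergent subsequences. ∎

We now bound the contribution of the remaining cells from above and from below.

**Lemma 2.3.** *Let $j\in\{1,2\}$ and $\beta>j$. There are $C,a'>0$ with the following property. If $n\ge3$, $c\ge0$ and*
$$(n-2)\,\ell_I(u)\ge\beta\log(1+u)\quad\text{for }0<u\le1/c,\tag{3}$$
*then, for every numerator and every $s\in I$,*
$$\mathrm E\big[\varphi_n^j(s);\,c\le D\le A/2\big]\le Ce^{-a'A}\,\mathrm EU^j .$$

**Proof:** Fix $\alpha\in(j,\beta)$ and put $L(u)=\mathrm Ee^{-uD''}$. Then
$$\Gamma(\alpha)\,\mathrm E(c+D'')^{-\alpha}=\int_0^\infty u^{\alpha-1}e^{-cu}L(u)\,du .$$
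If $c=0$, this is bounded by (3). Suppose $c>0$. As $L$ decreases, a change of scale bounds the integral over $[i/c,(i+1)/c]$ by
$$e^{-i}(i+1)^\alpha\int_0^{1/c}u^{\alpha-1}L(u)\,du\le e^{-i}(i+1)^\alpha\int_0^\infty\frac{u^{\alpha-1}}{(1+u)^\beta}\,du .$$
Summing over $i\ge0$ gives $\mathrm E(c+D'')^{-\alpha}\le C$ again.

On the event in the statement, $D\ge(c+D'')/2$ and $D''\le A/2$. Each term in the expansion of $U^j$ involves at most two observations, which by symmetry we may take among the first two. By independence, the expectation is at most
$$2^j\,\mathrm EU^j\ \mathrm E\big[(c+D'')^{-j};\,D''\le A/2\big].$$
Hölder's inequality and Lemma 2.1 finish the proof. ∎

In particular, suppose that along a schedule (3) eventually holds for all cells, with some $\beta>1$ and some cutoffs $c=c(I)$. Then, for every numerator,
$$\mathrm E\int\varphi_n\mathbb 1_{\{c\le D\le A/2\}}\,d\nu\le C\sum_I\mu(I)\,Ae^{-a'A}\longrightarrow0 .\tag{4}$$

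**Lemma 2.4.** *For each $\varepsilon>0$ there is $C$ with the following property. Given a cell and $0<u\le1/c_I$, there is $t$ such that $m=\mathrm E[Z;Z\le t]>0$ and, for all $n$,*
$$v\,\mathrm P\Big(D>0,\ \max_{i\le n}Z_i\le t\Big)\ge C^{-1}\,m\,A\,u\,e^{-(1+\varepsilon)n\ell_I(u)} .$$

**Proof:** Write $\ell=\ell_I(u)$. Choose $M\ge2$ with $e^M-1\ge2/\varepsilon$, and put $t=(M+\ell)/u$. Then $t>c_I$, so $m>0$. Let $\pi=\mathrm P(Z\le t)$. From $e^{-\ell}\le\pi+(1-\pi)e^{-M-\ell}$ we get
$$\pi\ge e^{-\ell}\,\frac{1-e^{-M}}{1-e^{-M-\ell}}\ge e^{-\ell}\Big(1+\frac{\ell}{e^M-1}\Big)^{-1}\ge e^{-(1+\varepsilon/2)\ell}.$$

Let $\widetilde Z$ have the law of $Z$ given $Z\le t$, and put $x=n\,\mathrm E\widetilde Z/t$, so that $x\ge nm/t$. By concavity, $\widetilde Z/(2t)\le1-e^{-u\widetilde Z}$. As $\widetilde Z$ is stochastically smaller than $Z$, this gives $x\le2n(1-e^{-\ell})\le2n\ell$.

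Since $\mathrm P(\widetilde Z>0)\ge x/n$, the probability in the statement is at least
$$\pi^n(1-e^{-x})\ge\frac{\pi^nx}{1+x}\ge\frac{\pi^n\,n\,m\,u}{(M+\ell)(1+2n\ell)} .$$
The last denominator is at most $Ce^{\varepsilon n\ell/2}$. ∎

## 3 – Convergence in mean and mean square error

Given a schedule, put
$$r=\liminf_{n\to\infty}\frac{n}{N_{k(n)}}\in[0,\infty].$$
Let $\beta>0$. If $r>\beta$, then (3) holds with $c=c_I$ for all cells and all large $n$. If $r<\beta$, then for infinitely many $n$ there are $I\in\Pi_{k(n)}$ and $u$ with
$$1\le u\le1/c_I,\qquad e^{-n\ell_I(u)}\ge(1+u)^{-\beta}.\tag{5}$$
Only $u\ge1$ needs a comment. For $u<1$, Lemma 2.1 gives $n\ell_I(u)\ge aA\log(1+u)$, and $aA>\beta$ for large $n$.

**Theorem 3.1.** *Fix a schedule and $q\ge1$.*

**(i)** *If $r>1$, then $\mathrm E\int|\varphi_n-\varphi|\,d\nu\to0$ for every numerator, and $\mathrm E\int|\varphi_n-\varphi|^q\,d\nu\to0$ for every $q$-marking.*

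**(ii)** *If $r<1$, there is a $q$-marking with $\limsup\mathrm E\int|\varphi_n-\varphi|^q\,d\nu=\infty$.*

**Proof:** Since $\varphi_n=0$ when $D<c_I$, part (i) follows from (4) and Lemma 2.2.

For (ii), take $r<\beta<1$ and $\varepsilon=1/\beta-1$. Under (5), the lower bound of Lemma 2.4 is at least $mA/(2C)$. As $A\to\infty$, we can choose sample sizes $n_j\uparrow\infty$, cells $I_j\in\Pi_{k(n_j)}$ and numbers $t_j,m_j$ for which this bound is at least $4^jm_j$. Define
$$Y^q(s)=\sum_{j\ge1}\frac{2^{-j}}{m_j}\,\mathbb 1_{\{\xi(I_j)\le t_j\}}\,\mathbb 1_{I_j}(s).$$
Then $\mathrm E\int Y^q\,d\xi=1$. Take $n=n_j$. On the event of Lemma 2.4, the value of $\varphi_n$ on $I_j$ is an average of marks that are all at least $(2^{-j}/m_j)^{1/q}$. Hence $\mathrm E\int\varphi_{n_j}^q\,d\nu\ge2^j$, while $\varphi\in L^q(\nu)$. ∎

Call a numerator *regular* if $\varphi$ is continuous and both $\mathrm E(\eta\otimes\eta)$ and $\mathrm E(\xi\otimes\eta)$ satisfy **(M)**. Put
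$$\sigma^2=\varphi^2\gamma_2^{\xi,\xi}-2\varphi\,\gamma_2^{\xi,\eta}+\gamma_2^{\eta,\eta}.$$
To identify the constant in the variance we use a Lindeberg condition on a random measure $\zeta$. It is implied by the third moment bounds of [9].

- **(L)** $\displaystyle\lim_{M\to\infty}\limsup_{k\to\infty}\max_{I\in\Pi_k}\frac{\mathrm E[\zeta^2(I);\,\zeta(I)>M]}{\nu(I)}=0$.

**Theorem 3.2.** *Fix a schedule, and let $I_n(s)$ be the cell containing $s$.*

**(i)** *If $r>2$, then for every regular numerator, uniformly in $s\in B$,*
$$\mathrm E\big[(\varphi_n(s)-\varphi(s))^2\big]=\big(\overline\varphi_n(s)-\varphi(s)\big)^2+O\Big(\frac1{nh_n^p}\Big).\tag{6}$$
*If moreover $\xi$ and $\eta$ satisfy* **(L)**, *then, uniformly in $s\in B$,*
$$\mathrm E\big[(\varphi_n(s)-\varphi(s))^2\big]=\big(\overline\varphi_n(s)-\varphi(s)\big)^2+\frac{\sigma^2(s)+o(1)}{n\,\nu(I_n(s))}.\tag{7}$$

**(ii)** *If $r<2$, there is a regular numerator, satisfying* **(L)** *and with $\varphi$ constant, such that*
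$$\limsup_{n\to\infty}\ \sup_{s\in B}\mathrm E\big[(\varphi_n(s)-\varphi(s))^2\big]=\infty .$$

**Proof:** (i) We work on $I=I_n(s)$, and all estimates are uniform in $s$. Put
$$R_i=\eta_i(I)-\overline\varphi_n(s)Z_i,\qquad T=\sum_{i=1}^nR_i,\qquad Q=\frac AD\,\mathbb 1_{\{D>A/2\}}.$$
The $R_i$ are centred. By (1), $\mathrm ET^2=A(\sigma^2(s)+o(1))$ and $\mathrm EU^2=O(A^2)$. Lemma 2.3 with $j=2$ gives
$$\mathrm E\big[\varphi_n^2(s);\,D\le A/2\big]=o(1/A).\tag{8}$$
On $\{D>A/2\}$ we have $\varphi_n(s)=\overline\varphi_n(s)+QT/A$. By (8) and Lemma 2.1, the mean square error therefore equals
$$\big(\overline\varphi_n(s)-\varphi(s)\big)^2+\frac2A\big(\overline\varphi_n(s)-\varphi(s)\big)\,\mathrm E[QT]+\frac{\mathrm E[Q^2T^2]}{A^2}+o\Big(\frac1A\Big).$$

We have $0\le Q\le2$ and $|Q-1|\le2|D/A-1|$, so $\mathrm E(Q-1)^2\le C/A$. Thus $\mathrm E[QT]=\mathrm E[(Q-1)T]=O(1)$, and the second term is $o(1/A)$ by the continuity of $\varphi$. As $\mathrm E[Q^2T^2]\le4\,\mathrm ET^2$, this proves (6).

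Assume **(L)** and fix $\varepsilon>0$. Choose $M$ such that $\mathrm E[R_1^2;|R_1|>M]\le\varepsilon v$ for large $n$. Write $T=T_1+T_2$, where $T_1$ is the centred sum of the $R_i\mathbb 1_{\{|R_i|\le M\}}$. Then $\mathrm ET_1^4\le C(M^2A+A^2)$ and $\mathrm ET_2^2\le\varepsilon A$. Since $|Q^2-1|\le3|Q-1|\le3$,
$$\mathrm E\big[T^2|Q^2-1|\big]\le6\big(\mathrm ET_1^4\ \mathrm E(Q-1)^2\big)^{1/2}+6\varepsilon A=O(A^{1/2})+6\varepsilon A .$$
Hence $\mathrm E[Q^2T^2]=\mathrm ET^2+o(A)$, which proves (7).

(ii) Choose $n_j\uparrow\infty$, $I_j$ and $u_j$ satisfying (5) with $\beta=2$, and such that $n_j\nu(I_j)\ge4^j$. The events $G_j=\{0<\xi(I_j)\le2/u_j\}$ have positive probability, because $2/u_j>c_{I_j}$. Put
$$\Phi=1+\sum_{j\ge1}2^{-j}\,\frac{\mathbb 1_{G_j}}{\mathrm P(G_j)} .$$
Given $\xi$, let $H$ equal $\Phi$ with probability $1/\Phi$, and $0$ otherwise. Let $V$ be independent of $(\xi,H)$ with law $\nu/\nu(B)$, and take $\eta=H\delta_V$. As $\mathrm E(H|\xi)=1$ and $\mathrm EH^2=\mathrm E\Phi=2$,
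$$\varphi=\frac1{\nu(B)},\qquad\mathrm E(\xi\otimes\eta)=\frac{\nu\otimes\nu}{\nu(B)},\qquad\mathrm E(\eta\otimes\eta)=\frac{2\nu^*}{\nu(B)} .$$
So $\eta$ is regular. It satisfies **(L)** because $H$ is square integrable.

Take $n=n_j$, $u=u_j$ and $s\in I_j$. We use $U^2\ge\sum_i\eta_i^2(I_j)$, and keep the $i$-th term only when $G_j$ occurs for $\xi_i$. This gives
$$\mathrm E\varphi_n^2(s)\ge\frac{A}{\nu(B)}\,\mathrm E[\Phi;G_j]\ \mathrm E\Big(\frac2u+D'\Big)^{-2}\ge\frac{2^{-j}A\,u^2}{4\,\nu(B)}\,\mathrm Ee^{-uD'}\ge\frac{2^j}{16\,\nu(B)},$$
where we used $(1+x/2)^{-2}\ge e^{-x}$ and then (5). ∎

If $\varphi$ is Lipschitz and the cells have diameter $O(h_n)$, then (6) is $O(h_n^2+1/(nh_n^p))$. For $h_n$ of order $n^{-1/(p+2)}$ this is the rate $n^{-2/(p+2)}$ of [9]. The variance term in (7) is the one found there, once the diagonal densities are taken with respect to Lebesgue measure.

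The hypothesis $r>2$ was used only to obtain (8). For a single numerator, Lemma 2.1 and the Cauchy–Schwarz inequality also give (8) whenever $\mathrm E\varphi_n^4(s)$ grows at most like a power of $A$. This is the case under the hypotheses of [9, Theorem 3.3 and Corollary 3.4].

**Corollary 3.3.** *Fix $q\geq 1$. The following are equivalent.*

**(a)** *There is $a>0$ such that, for all large $k$ and all $I\in\Pi_k$,*
$$\mathrm Ee^{-u\xi(I)}\le(1+u)^{-a\nu(I)},\qquad0<u\le1/c_I .\tag{9}$$

**(b)** *$\mathrm E\int|\varphi_n-\varphi|\,d\nu\to0$ for every schedule and every numerator.*

**(c)** *$\mathrm E\int|\varphi_n-\varphi|^q\,d\nu\to0$ for every schedule and every $q$-marking.*

**(d)** *(6) holds uniformly on $B$ for every schedule and every regular numerator.*

**Proof:** Condition (a) says that $N_k=O(h_k^{-p})$. Then $r=\infty$ for every schedule, and (b), (c), (d) follow from the two theorems.

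If (a) fails, choose $k_j\uparrow\infty$ such that $N_{k_j}h_{k_j}^p\ge j^2$ and $n_j=\lceil jh_{k_j}^{-p}\rceil$ is strictly increasing. Setting $k(n)=k_j$ for $n_j\le n<n_{j+1}$ gives a schedule with $r=0$. So (b), (c) and (d) all fail. ∎

The right side of (9) is the Laplace transform of the mass that a gamma process with shape measure $a\nu$ gives to $I$. When (9) fails, a small change repairs the estimator.

**Corollary 3.4.** *For every schedule, whatever the value of $r$, the estimator $\varphi_n\mathbb 1_{\{D\ge1\}}$ satisfies the conclusions of Theorems 3.1 (i) and 3.2 (i).*

**Proof:** By Lemma 2.1, (3) holds with $c=1$ and $\beta=3$ for all large $n$. Also $A/2\ge1$ for large $n$. The same proofs therefore apply. ∎

## 4 – Convergence in probability

If $nh_n^p/\log n\to\infty$, Lemma 2.1 shows that with probability tending to one no cell has $D\le A/2$. By Lemma 2.2 the histogram is then consistent in probability for every numerator. We now ask what happens for smaller cells.

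Write $\xi=\xi_0+\sum_jW_j\delta_{X_j}$, with $\xi_0$ diffuse and the $X_j$ distinct. We say that $\xi$ has *homogeneous atoms* if the point process $\sum_j\delta_{(X_j,W_j)}$ has mean $\nu\otimes\Lambda$ for some measure $\Lambda$ on $(0,\infty)$. No independence is assumed. Then $\mathrm E\xi_0=\kappa\nu$ with $\kappa=1-\int w\,\Lambda(dw)$, and we put
$$\psi(u)=\kappa u+\int(1-e^{-uw})\,\Lambda(dw).$$

**Theorem 4.1.** *Suppose that $\xi$ has homogeneous atoms. Then $\int|\varphi_n-\varphi|\,d\nu\to0$ in probability for every schedule and every numerator if and only if*
$$\Lambda(0,t]=0\ \text{ for some }t>0,\qquad\text{or}\qquad\liminf_{u\to\infty}\frac{\psi(u)}{\log u}>0 .\tag{10}$$
*If (10) fails, then for each $q\ge1$ there are a schedule and a $q$-marking for which $\int|\varphi_n-\varphi|^q\,d\nu\to\infty$ in probability along a subsequence.*

**Proof:** Assume (10). If $\kappa=0$ and $\Lambda(0,t]=0$, then $c_I\ge t$, so (9) holds by Lemma 2.1 and Corollary 3.3 applies. In all other cases the second condition in (10) holds.

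We use Bonferroni's inequality,
$$1-\prod_j(1-x_j)\ge\sum_jx_j-\frac12\sum_{i\ne j}x_ix_j,\qquad x_j\in[0,1].$$
Apply it with $x_j=1-e^{-uw_j}\le uw_j$, where the $w_j$ are the atoms in $I$ together with equal pieces of the mass $\xi_0(I)$. Letting the size of these pieces tend to zero,
$$1-e^{-uZ}\ge u\,\xi_0(I)+\sum_{X_j\in I}(1-e^{-uW_j})-\frac{u^2}2(\xi\otimes\xi)\big((I\times I)\setminus\Delta\big).$$
Taking expectations and using **(M)**, we get $\ell_I(u)\ge v\psi(u)-Cu^2v^2$. So, for $1\le u\le1/v$,
$$\ell_I(u)\ge\ell_I(\sqrt u)\ge v\big(\psi(\sqrt u)-C\big).$$
Using Lemma 2.1 for bounded $u$, we find $a_1>0$ such that $\ell_I(u)\ge a_1v\log(1+u)$ for $0<u\le1/v$.

Thus (3) holds for large $n$ with $c=v$ and $\beta=3$. Moreover
$$\sum_I\mathrm P(D<v)\le e\sum_Ie^{-n\ell_I(1/v)}\le e\sum_Iv^3\longrightarrow0 .$$
Consistency now follows from (4) and Lemma 2.2.

Assume next that (10) fails, so that $\kappa=0$. Put $\rho=2\sup f/\inf f$ and fix an integer $j\ge1$. Choose $u$ with $ue^{-2\rho j\psi(u)}\ge4^j$, and put
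$$t=1/u,\qquad m=\int_{(0,t]}w\,\Lambda(dw)>0 .$$
Since $1-e^{-x}\ge\frac12\min(x,1)$, we have $\Lambda(t,\infty)+um\le2\psi(u)$. Since $\Lambda(0,t]\ge um$, there is $\tau\in(0,t)$ with $\Lambda(\tau,t]\ge um/2$.

Keep these numbers fixed and let $k\to\infty$, with $n=\lceil j/\min_I\nu(I)\rceil$. For large $k$, every cell has $j\le A\le\rho j$. Let $G_I$ be the event that none of $\xi_1,\dots,\xi_n$ has an atom larger than $t$ in $I$, and at least one has an atom larger than $\tau$ there.

For fixed $w>0$, the number of atoms of $\xi$ in $I$ larger than $w$ has mean $v\Lambda(w,\infty)$. By **(M)**, its second factorial moment is at most $Cv^2/w^2$. It is therefore positive with probability $v\Lambda(w,\infty)+O(v^2)$. Hence, uniformly over the cells,
$$\mathrm P(G_I)=e^{-A\Lambda(t,\infty)}\big(1-e^{-A\Lambda(\tau,t]}\big)+o(1).$$
Using $1-e^{-x}\ge xe^{-x}$ at $x=Aum/2$, the main term is at least $\frac12Aum\,e^{-2A\psi(u)}\ge\frac124^jm$.

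Let $S=\sum_I\nu(I)\mathbb 1_{G_I}$, and let $S^{(i)}$ be its value when $\xi_i$ is replaced by an independent copy $\xi_i'$. At most $(\xi_i(B)+\xi_i'(B))/\tau$ indicators change, and $\mathrm E\xi^2(B)<\infty$. The Efron–Stein inequality [5] gives
$$\mathrm{Var}\,S\le\frac12\sum_{i=1}^n\mathrm E(S-S^{(i)})^2\le\frac{Cn}{\tau^2}\max_I\nu^2(I)\longrightarrow0 .$$
So for large $k$ we have $S\ge4^{j-1}m\,\nu(B)$ with probability at least $1-1/j$.

Denote such a choice by $k_j,n_j,t_j,m_j$, with $k_j$ and $n_j$ strictly increasing. Use the schedule $k(n)=k_j$ for $n_j\le n<n_{j+1}$, and define
$$Y^q(s)=\sum_{j\ge1}\frac{2^{-j}}{m_j}\,\mathbb 1_{\{\xi(\{s\})\le t_j\}} .$$
As $\xi$ is purely atomic, $\mathrm E\int Y^q\,d\xi=\nu(B)$. On $G_I$ we have $\varphi_{n_j}^q\ge2^{-j}/m_j$ throughout $I$. Hence $\int\varphi_{n_j}^q\,d\nu\ge2^{j-2}\nu(B)$ with probability at least $1-1/j$. ∎

The simplest denominator that violates (10) is one point with a weight that can be arbitrarily small. It has $N_k=\infty$ for large $k$, so no schedule gives consistency in mean for all numerators. For weights with a power law near zero, we can identify exactly the schedules that work in probability.

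**Theorem 4.2.** *Let $\lambda(B)=1$ and $\xi=W\delta_X$, where $X$ is uniform on $B$ and $W>0$ is independent of $X$, with $\mathrm EW=1$ and $\mathrm EW^2<\infty$. Suppose that, for some $b>0$, the ratio $\mathrm P(W\le t)/t^b$ stays between two positive constants as $t\downarrow0$. Along a given schedule, $\int|\varphi_n-\varphi|\,d\lambda\to0$ in probability for every numerator if and only if*
$$\liminf_{n\to\infty}\Big((1+b)\,nh_n^p-\log n-b\log\log n\Big)>-\infty .\tag{11}$$
*If (11) fails, then for each $q\ge1$ there is a $q$-marking for which $\int|\varphi_n-\varphi|^q\,d\lambda\to\infty$ in probability along a subsequence.*

**Proof:** Here $v=h_n^p$ for all cells. Put $z=v^{1/(1+b)}$ and
$$\Theta_n=nz^be^{-A}=\frac{Ae^{-A}}z=\big(nA^be^{-(1+b)A}\big)^{1/(1+b)} .$$
On $[1,\infty)$ the function $(1+b)x-b\log x$ has derivative between $1$ and $1+b$. At $x=(\log n+b\log\log n)/(1+b)$ it equals $\log n+O(1)$. So (11) holds if and only if $\Theta_n$ is bounded.

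Suppose that $\Theta_n$ is bounded, and let $\tau=A^{-2/b}$, so that $\mathrm P(W\le\tau)\le C/A^2$. Then
$$\mathrm P(D''\le\tau)\le\big(1-v\,\mathrm P(W>\tau)\big)^{n-2}\le Ce^{-A},$$
$$\mathrm P(0<D'\le\tau)\le A\,\mathrm P(W\le\tau)\,\mathrm P(D''\le\tau)\le Ce^{-A}/A .$$
Fix $\delta>0$ and put $c=\min(\delta z,\tau)$. We divide the cells with $0<D\le A/2$ into three groups.

The probability that some cell has $0<D<c$ is at most $n\,\mathrm P(W\le c)\,Ce^{-A}\le C\delta^b\Theta_n$.

Cells with $c\le D<\tau$ exist only if $c=\delta z$. For such a cell, either $0<D'\le\tau$, or else $W_1\le\tau$ and $D'=0$. As $D'$ is independent of $(\xi_1,\eta_1)$, the expected contribution of these cells to $\int\varphi_n\,d\lambda$ is at most
$$\frac A{\delta z}\sum_I\mathrm E\big[\eta_1(I);\,0<D<\tau\big]\le\frac{C\Theta_n}\delta\Big(\frac{\mu(B)}A+\mathrm E[\eta(B);W\le\tau]\Big)\longrightarrow0 .$$

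By Lemma 2.1, cells with $\tau\le D\le A/2$ contribute at most $C\mu(B)Ae^{-aA}/\tau\to0$ in expectation. Since $\delta$ is arbitrary, Lemma 2.2 gives consistency.

Suppose now that $\Theta_{n_j}\ge4^j$ along a subsequence. There $A\le\log n$, so $(1-v)^{n-1}\sim e^{-A}$. Let $S$ count the observations that have weight at most $z$ and are alone in their cell. Then $\mathrm ES=n\,\mathrm P(W\le z)(1-v)^{n-1}\ge\Theta_n/C$ for large $j$, and
$$\mathrm E[S(S-1)]=n(n-1)\,\mathrm P^2(W\le z)\,(1-v)(1-2v)^{n-2}\le\frac{(\mathrm ES)^2}{1-v}.$$
So $S/\mathrm ES\to1$ in probability along the subsequence.

Let $z_j,v_j$ be the values of $z,v$ at $n_j$, and put $m_j=\mathrm E[W;W\le z_j]$. Then $0<m_j\le Cz_j^{1+b}=Cv_j$. The field $Y^q=\sum_j2^{-j}m_j^{-1}\mathbb 1_{\{W\le z_j\}}$ defines a $q$-marking, and
$$\int\varphi_{n_j}^q\,d\lambda\ge S\,v_j\,2^{-j}/m_j\ge2^{-j}S/C,$$
which tends to infinity in probability. ∎

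We close with some examples.

**1.** If $\xi$ is a point process then $c_I\ge1$, so (9) follows from Lemma 2.1. If $\xi=\nu$ then $\ell_I(u)=uv$, and (9) is immediate. These two cases cover all the estimation problems listed in [9]. For them, (6) holds for every regular numerator and every schedule. No higher moment, further bandwidth restriction or hypothesis on $\varphi_n$ is needed.

**2.** Let $\xi$ be completely random, with homogeneous atoms and $\int w^2\,\Lambda(dw)<\infty$. Then $\ell_I=\nu(I)\psi$, so (10) implies (9). The converse holds by Corollary 3.3 and Theorem 4.1. The gamma process has $\psi(u)=\log(1+u)$ and just passes. If instead $\kappa=0$ and $\Lambda$ has density proportional to $w^{-1}(\log\frac1w)^{-1/2}$ near zero, then $\psi(u)=O(\sqrt{\log u})$. The denominator never vanishes, yet for some numerator and schedule the histogram is inconsistent even in probability.

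**3.** The threshold $r=2$ can occur at the usual optimal bandwidth. Divide $B=[0,1]$ into intervals of length $h=1/k$, and let $\xi(dx)=\delta_X(dx)+e^{-1/x^2}dx$ with $X$ uniform. Then
$$c_I=\int_Ie^{-1/x^2}dx,\qquad\ell_I(u)=uc_I-\log\big(1-h(1-e^{-u})\big).$$
The smallest $c_I$, call it $c$, belongs to the first cell, and $\log(1/c)\sim h^{-2}$. The ratio in (2) is at most $(1+\log(1+u))/h$. On the first cell it is equivalent to $h^{-3}$ at $u=h^2/c$. So $N_k\sim h^{-3}$, and $h_n\sim\theta n^{-1/3}$ gives $r=\theta^3$.

Take $\eta=\lambda$. The event that no $X_i$ falls in the first cell gives, for $j\geq1$,
$$\mathrm E\varphi_n^j(0)\ge(h/c)^j(1-h)^n=\exp\big((j-\theta^3+o(1))\,h^{-2}\big).$$
For $\theta^3<2$ the mean square error at $0$ tends to infinity. For $2<\theta^3<4$ formula (7) holds, although the fourth moment hypotheses on $\varphi_n$ made in [9] fail.

**4.** Let $\xi=F\lambda$, where $F\geq0$ is a measurable stationary field on $\mathbb R^p$ with $\mathrm EF(0)=1$ and $\mathrm EF^2(0)<\infty$. Its restriction to $B$ satisfies **(M)** and has $\kappa=1$, so Theorem 4.1 gives consistency in probability. Suppose that a cell $I$ is a cube with $\mathrm P(\xi(I)=0,\ \xi\ne0)>0$, as happens for the volume measure of a Boolean model of balls of fixed radius. Then the mean square error on $I$ is infinite for every $n$, even for $\eta=\lambda$.

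Since $\mathrm P(Z=0)>0$, it suffices to show that $\mathrm E[Z^{-2};Z>0]=\infty$. Let $e$ be an edge direction of $I$ and put $Z(t)=\xi(I+te)$. This function is absolutely continuous. Its derivative is a difference of integrals of $F$ over two faces, so it has a bounded second moment, and it vanishes almost everywhere on $\{Z(t)=0\}$. If $\mathrm E[Z^{-2};Z>0]$ were finite, the Cauchy–Schwarz inequality would give
$$\mathrm E\big|\log(Z(t)+\varepsilon)-\log(Z(0)+\varepsilon)\big|\le C|t|\qquad\text{for all }\varepsilon>0 .$$
Letting $\varepsilon\to0$, the events $\{Z(0)=0\}$ and $\{Z(t)=0\}$ would coincide almost surely. By stationarity, $\xi(I)=0$ would then force $\xi$ to vanish on every cube of a tiling of $\mathbb R^p$, contrary to the hypothesis.
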